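\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[round]{natbib}

\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\p}{\mathcal{P}}
\newcommand{\bpi}{\boldsymbol{\pi}}

\title{Foolproof Cooperative Learning: a Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jacq, Perolat, Geist and Pietquin state that Foolproof Cooperative Learning (FCL) is a learning equilibrium for repeated symmetric stochastic games. This paper gives a short, self-contained proof, for any number of players and any deviation, after three small amendments to the algorithm. Some amendment is unavoidable: a $4\times4$ matrix game shows that the statement is false for FCL as printed. The proof applies one lemma on $Q$-learning twice, and it does not need any $Q$-function to converge.
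\end{abstract}

\section{Introduction}

A learning equilibrium assigns an algorithm to each player of an unknown repeated game, in such a way that nobody gains in the long run by running another one \citep{brafman2004}. FCL \citep{jacq2020} is meant to achieve this in symmetric stochastic games. Its players learn a profile that maximizes their total return, take turns in its roles, and answer a defection with a retaliation obtained by minimax $Q$-learning. The main theorem of \citet[Thm.~2]{jacq2020} is that FCL is a learning equilibrium.

The original argument checks that a limit strategy is a Nash equilibrium, invokes the convergence theorem of $Q$-learning, tunes the exploration rate, and passes to a sub-game when the deviator does not explore. The first and last steps fail. The limit strategy can be exploited, and a deviator who avoids an action can keep the team from ever learning how to retaliate (Sec.~\ref{sec:counter}). \emph{The theorem is therefore false for the algorithm exactly as printed, and what we prove is the same conclusion for an amended FCL.} The amendments are:
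\begin{itemize}
\item[(A1)] the cooperative profile is kept fixed during each rotation of the roles;
\item[(A2)] the $k$-th retaliation lasts at least $k$ stages;
\item[(A3)] stage $t$ uses the learning rate $t^{-2/3}$, and afterwards every $Q$-value is moved by $1/t$ in the team's favor.
\end{itemize}
The algorithm remains model-free and off-policy. It accepts arbitrary initial tables, needs no bound on the rewards, and can keep all its retaliations finite.

The proof follows a simple plan. Let $v$ be an equal share of the best total return. A rotation pays each player at most $v$, whatever has been learned. Retaliation pays the deviator at most $v$ on average. By (A2), defections occur in only $O(\sqrt T)$ of the first $T$ stages, so their gain never has to be estimated. Finally, the lemma that controls retaliation also shows that self-play earns $v$.

This paper contributes (1) that proof, whose only outside ingredients are the minimax theorem and the convergence of $L^2$-bounded martingales, and (2) the counterexamples that make a correction necessary.

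\section{Definitions and Notations}

The stage game has $N\ge2$ players, finitely many states and actions, an initial law $\mu_0$, transitions $\p(\cdot|s,a)$, deterministic rewards $r_i(s,a)$ and a discount $\gamma\in[0,1]$. A stage stops at an absorbing state or at a time limit, and the game then restarts. As is needed for Bellman equations to hold under a time limit, the state records the step number. We write $\bot$ for the end of a stage. An \emph{entry} is a pair $x=(s,a)$ of a state and a joint action, and $x'\succ x$ means that $x'$ has a larger step number than $x$. Backward induction always refers to this order.

Player $i$'s return in stage $t$ is $G_i^t=\sum_l\gamma^l r_i(s^l,a^l)$. We fix $M$ such that $|G_i^t|\le M$ always. The expected return under a stationary profile $\bpi=(\pi_1,\dots,\pi_N)$ is $\R_i(\bpi)$, and $\F_t$ denotes everything that precedes stage $t$.

As in \citet{jacq2020}, states, actions and rewards are public, and a team may communicate to organize a retaliation. Thus the opponents of $j$ can draw a joint action that $j$ does not see before moving.

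\begin{defi}[Repeated symmetric game (RSG)]
The game is symmetric if $\R_i(\pi_{\psi(1)},\dots,\pi_{\psi(N)})=\R_{\psi(i)}(\bpi)$ for every stationary profile $\bpi$, permutation $\psi$ and player $i$.
\end{defi}

\section{Cooperation and retaliation}

Let $v=\frac1N\max_{\bpi}\sum_i\R_i(\bpi)$, and let $\sigma$ be a cycle of length $N$ on the players. As $k$ runs from $0$ to $N-1$, $\sigma^k(i)$ runs through all players. Rotating the roles of any profile $\bpi$ therefore gives each player $i$
\begin{equation}\label{eq:rot}
\sum_{k=0}^{N-1}\R_i(\pi_{\sigma^k(1)},\dots,\pi_{\sigma^k(N)})=\sum_{m=1}^N\R_m(\bpi)\le Nv.
\end{equation}

We treat cooperation and retaliation as two instances of one problem, in which a team minimizes a cost $c$ and values the states through a table $Q$:
\begin{align*}
\text{cooperation:}\quad & c=-\textstyle\sum_i r_i, & V_Q(s)&=\min_a Q(s,a);\\
\text{retaliation against $j$:}\quad & c=r_j, & V_Q(s)&=\min_{y}\max_{a_j}\sum_{a_{-j}}y(a_{-j})\,Q(s,a_j,a_{-j}).
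\end{align*}
Here $y$ ranges over the distributions on joint actions of $j$'s opponents, and $V_Q(\bot)=0$. The corresponding tables are called $Q^c$ and $Q^r_j$.\footnote{Our $Q^c$ is the negative of the one in \citet{jacq2020}. Their displayed update of $Q^r_j$ has $r_i$ for $r_j$ and puts the maximum outside the minimum. We use the minimax update that their text describes.} The team plays \emph{greedily} for $Q$ when it uses a minimizing $a$ or $y$. The expectation of $Q(s,a)$ is then at most $V_Q(s)$, whatever a player outside the team does. In both problems,
\begin{equation}\label{eq:lip}
V_Q(s)-V_{Q'}(s)\le\max_a\,(Q-Q')(s,a).
\end{equation}
By backward induction, the Bellman operator
\[
\B Q(x)=c(x)+\gamma\sum_{s'}\p(s'|x)V_Q(s')
\]
has a unique fixed point $Q^*$. We write $V_Q(\mu_0)=\sum_s\mu_0(s)V_Q(s)$ and $V^*=V_{Q^*}(\mu_0)$. These values compare with $v$ as follows (see Appx.~\ref{app:value}).

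\begin{lem}\label{lem:value}
In an RSG, $V^*\le -Nv$ for cooperation and $V^*\le v$ for retaliation.
\end{lem}

\section{Learning algorithm}

A learning algorithm $A_i$ maps player $i$'s past observations to a distribution over its next action. This includes the algorithms that commit to a stationary strategy for each stage.

\subsection{Multi-agent learning}

Each table is learned by $Q$-learning, in its minimax form for retaliation \citep{littman1994}, with rate $\alpha_t=t^{-2/3}$ in stage $t$. When the stage ends, $1/t$ is subtracted from every entry. An entry that is no longer tested thus looks better and better to the team.

Let $Q_t$ be the table at the start of stage $t$, and let $I_t(x)$ indicate that $x$ is visited in that stage. Step numbers increase, so the decisions and updates of a stage only read entries that it has not yet changed. Hence, with $s'$ the state that follows $x$,
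\begin{equation}\label{eq:update}
Q_{t+1}(x)=Q_t(x)+\alpha_tI_t(x)\big(c(x)+\gamma V_{Q_t}(s')-Q_t(x)\big)-\frac1t .
\end{equation}
Let $C_t=\sum_l\gamma^lc(s^l,a^l)$ be the cost of stage $t$. The next lemma says that greedy stages cost at most $V^*$ on average, whatever happens in the other stages (see Appx.~\ref{app:learn}).

\begin{lem}\label{lem:learn}
Fix either problem, any initial table and any algorithms for the players. There are numbers $\eta_t\ge0$ with $\sum_{t\le T}\eta_t=o(T)$ such that
\[
\EE\big[\mathbf 1_E\,(C_t-V^*)\big]\le\eta_t
\]
for every event $E\in\F_t$ on which the team plays greedily for $Q_t$ throughout stage $t$.
\end{lem}

\subsection{Learning equilibrium}

Under a profile of algorithms $\boldsymbol A$, player $i$ earns $U_i(\boldsymbol A)=\liminf_{T}\frac1T\sum_{t\le T}\EE\,G_i^t$.

\begin{defi}[Learning equilibrium]
A profile $\boldsymbol A^*$ is a learning equilibrium for a class of games if $U_j(A_j,A^*_{-j})\le U_j(\boldsymbol A^*)$ for every game of the class, player $j$ and algorithm $A_j$.
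\end{defi}

\citet{jacq2020} start the average at a stage $T_g$ that depends on the game. This does not change $U_j$.

\section{Foolproof cooperative learning}

\begin{algorithm}[h]
\caption{Amended FCL for player $i$.}\label{alg}
\textbf{Input}: tables $Q^c,Q^r_1,\dots,Q^r_N$, a cycle $\sigma$, exploration times and a tie-breaking rule, all common to the players.

\textbf{For} stages $t=1,2,\dots$

\hspace{5mm}\textbf{If} $t=1$ or $N$ divides $t$: let $\bpi$ be the greedy profile of $Q^c$ \hfill(A1)

\hspace{5mm}\textbf{For} each step of the stage, in state $s$

\hspace{10mm}\textbf{If} a retaliation against $j$ is in force: play the team's greedy action for $Q^r_j$

\hspace{10mm}\textbf{Else if} it is an exploration time: play uniformly at random

\hspace{10mm}\textbf{Else}: play $\pi_{\sigma^t(i)}(s)$

\hspace{15mm}\textbf{If} some $j$ did not play $\pi_{\sigma^t(j)}(s)$: start a retaliation against $j$.

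\hspace{15mm}The $k$-th one covers the rest of this stage and at least $k$ more stages \hfill(A2)

\hspace{10mm}Update the visited entry of every table with rate $t^{-2/3}$ \hfill(A3)

\hspace{5mm}Subtract $1/t$ from every entry of every table \hfill(A3)
\end{algorithm}

In Alg.~\ref{alg}, retaliations stop only at the end of a stage, and any rule for their length that satisfies (A2) is allowed. One may take $\max(k,K_j)$, with $K_j$ the original length \eqref{eq:K} below. One may also take exactly $k$, and the original tables $Q^d_j$, which only serve to compute $K_j$, are then unnecessary.

We ask only that exploration be rare. It is confined to stages that are \emph{marked} before they start, and the expected number of marked stages among the first $T$ is $o(T)$. This holds when the exploration times are drawn from a common seed with a probability that tends to zero.

\begin{thm}\label{thm}
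Amended FCL is a learning equilibrium for RSGs. More precisely, let $\boldsymbol A^*$ be the profile in which everyone runs Alg.~\ref{alg}. For every RSG, all initial tables, every player $j$ and every algorithm $A_j$,
\[
U_j(A_j,A^*_{-j})\le v=U_j(\boldsymbol A^*).
\]
\end{thm}

The proof is in Appx.~\ref{app:thm}. It allows the deviator to know the game, and it bounds even the $\limsup$ of the deviator's average expected return.

\section{Counterexamples}\label{sec:counter}

As printed, FCL does not shift its tables, and it retaliates for
\begin{equation}\label{eq:K}
K_j=\left\lceil\frac{V^d_j-V^c_j}{V^c_j-V^r_j}\right\rceil
\end{equation}
stages. Here $V^c_j$, $V^d_j$ and $V^r_j$ are $j$'s egalitarian, defection and minimax payoffs.

\begin{table}[h]
\centering
\caption{Row player's payoff in a symmetric two-player matrix game.}\label{tab}
\medskip
\begin{tabular}{|c|c|c|c|c|}
\hline
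 & Take & Yield & Defect & Punish\\ \hline
Take & $0$ & $5$ & $-5$ & $0$\\ \hline
Yield & $-1$ & $0$ & $-5$ & $0$\\ \hline
Defect & $5$ & $5$ & $0$ & $0$\\ \hline
Punish & $0$ & $0$ & $1$ & $0$\\ \hline
\end{tabular}
\end{table}

\begin{prop}
In the game of Table~\ref{tab}, run the printed FCL with fixed tie-breaking and exploration stages of density zero. Self-play earns $2$ in both of the following cases.
\begin{itemize}
\item[(a)] With exact tables, a deviator can earn $5/2$.
\item[(b)] For a suitable initial $Q^r_j$, a deviator can earn $5$, however long the retaliations are.
\end{itemize}
\end{prop}

\begin{proof}
In a matrix game, updates leave exact entries unchanged. The best total is $4$, reached only when one player takes and the other yields. With $Q^c$ exact, self-play alternates between $5$ and $-1$ and earns $V^c_j=2$.

(a) We have $V^d_j=5$ in both roles and $V^r_j=0$, and Punish is the only minimax strategy. Thus $K_j=2$. Let $j$ always play its cooperative action, except that it replaces Yield by Defect when no retaliation is in force. Its payoffs repeat the cycle $5,5,0,0$. An exploration stage disturbs only a bounded number of stages, so the average is $5/2$.\footnote{Two variants fail as well. The displayed update of $Q^d_j$ in \citet{jacq2020} sums the rewards of all players. Taken literally it gives $V^d_j=4$ and $K_j=1$, and replacing Take by Defect earns $5,0,5,0,\dots$ Their experiments use $K_j+1$ stages. Changing the payoffs $5,-5,-1$ to $7,-7,-3$ then gives the cycle $7,7,0,0,0,0$, whose average is $7/3>2$.}

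(b) Let the tables be exact, except that the row of $Q^r_j$ in which $j$ plays Punish is $(5,10,10,10)$. The only minimax strategy for this table is Take. If $j$ always plays Defect, the wrong row is never updated. Outside exploration, $j$ then meets only Take and Yield, and receives $5$.
\end{proof}

Case (a) does not depend on a special initialization. Suppose that the $n$-th update of each entry has rate $1/n$ and that exploration never stops. Then all tables almost surely become exact, and the deviator can wait for that moment.

In (a), formula \eqref{eq:K} measures the gain from defecting against the average payoff $2$, although the deviator gives up only a payoff of $-1$. In (b), the team guards against an action that is never played. Amendments (A2) and (A3) address these two defects. Amendment (A1) makes \eqref{eq:rot} applicable during learning, and we do not claim that it is indispensable.

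\section{Related work}

Learning equilibria are due to \citet{brafman2004}, who construct them for repeated games with perfect monitoring and discuss stochastic games. When the game is known, cooperative equilibria backed by threats are computed by \citet{littman2005} and \citet{munoz2008}. \citet{tossou2019} learn the egalitarian solution of matrix games online. The algorithm studied here, including the rotation \eqref{eq:rot}, is that of \citet{jacq2020}. It is surveyed by \citet{digiovanni2021}. We know of no later proof or correction of its guarantee.

The closest results to Lemma~\ref{lem:learn} use optimism to secure the value of an unknown zero-sum game. They include R-max \citep{brafman2002} and the online version, due to \citet{tian2021}, of the optimistic Nash $Q$-learning of \citet{bai2020}. These works give convergence rates, which we do not. Our split of the cost into an optimistic value and a sum of Bellman errors comes from this literature. Lemma~\ref{lem:learn} is tailored to FCL, in that it allows arbitrary initial tables, an unknown reward range and updates from stages that are not played greedily.

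The other ideas also have precedents. The shift in (A3) is a relative of the bonus that \citet{sutton1990} gives to actions left untried for a long time. Absorbing a convergent noise series into the iterates is a standard device of stochastic approximation. Punishments that lengthen over time are classical in undiscounted folk theorems \citep{aumann1994}. The copying argument in Lemma~\ref{lem:value} is the usual proof that a symmetric zero-sum game has value zero; see \citet{ge2024} for equal shares among many players.

\section{Conclusion}

FCL as printed is not a learning equilibrium, but it becomes one after three amendments. The proof then needs no convergence of the tables, no estimate of the gain from defecting, no tuning of exploration and no distinction between deviators who explore and those who do not. The price is that retaliations grow longer for a player who keeps defecting.

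\appendix

\section{Proof of Lemma~\ref{lem:value}}\label{app:value}

\begin{proof}
If a profile $\bpi$ satisfies $\EE_{a\sim\bpi(s)}Q^*(s,a)\ge V_{Q^*}(s)$ in every state, then its expected cost is at least $V^*$, by backward induction. For cooperation every profile qualifies, including one of expected cost $-Nv$.

For retaliation we use von Neumann's minimax theorem: $\min_y\max_p p^\top Zy=\max_p\min_y p^\top Zy$ for a finite matrix $Z$ and probability vectors $p,y$. It gives $j$ a mixed action $p(s)$ under which $Q^*(s,\cdot)$ has mean at least $V_{Q^*}(s)$ against every $a_{-j}$. So the profile $(p,\dots,p)$ qualifies. By symmetry it gives all players the same return, which is therefore at most $v$.
\end{proof}

\section{Proof of Lemma~\ref{lem:learn}}\label{app:learn}

\begin{proof}
Update \eqref{eq:update} averages an entry with a target built from later entries, and then subtracts $1/t$. By backward induction, there is a constant $L$ with $-L(1+\log t)\le Q_t\le L$. Let $e_t=\B Q_t-Q_t$ be the Bellman error.

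In a greedy stage, given the play up to $s^l$, the quantity $c(s^l,a^l)+\gamma V_{Q_t}(s^{l+1})$ has the same mean as $(Q_t+e_t)(s^l,a^l)$, and $Q_t(s^l,a^l)$ has mean at most $V_{Q_t}(s^l)$. Multiply by $\gamma^l$ and sum over $l$. The values telescope, and the inequality of the lemma holds with
\[
\eta_t=\EE\big(V_{Q_t}(\mu_0)-V^*\big)^++\sum_x\EE\big[I_t(x)|e_t(x)|\big].
\]
It remains to show that both terms tend to zero on average.

\medskip\noindent\emph{Removing the noise.}
The variables $\xi_t(x)=I_t(x)\big(c(x)+\gamma V_{Q_t}(s')-\B Q_t(x)\big)$ are martingale differences of size $O(1+\log t)$, so the variances of $\alpha_t\xi_t(x)$ are summable. A series of martingale differences with summable variances converges almost surely and in $L^2$ \citep[Ch.~12]{williams1991}. We may therefore set
\[
q_t=Q_t+\sum_{u\ge t}\alpha_u\xi_u,
\]
and $\varepsilon_t=\|q_t-Q_t\|_\infty$ tends to $0$ almost surely and in mean. Update \eqref{eq:update} becomes
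\begin{equation}\label{eq:q}
q_{t+1}(x)=q_t(x)+\alpha_tI_t(x)e_t(x)-\frac1t.
\end{equation}

\noindent\emph{First term.}
We show by backward induction that $\limsup_tQ_t(x)\le Q^*(x)$ almost surely. If this holds for all $x'\succ x$, then \eqref{eq:lip} gives $\limsup_t\B Q_t(x)\le Q^*(x)$. Fix $b>Q^*(x)$. For large $t$ we have $q_t(x)+e_t(x)\le\B Q_t(x)+\varepsilon_t\le b$, so \eqref{eq:q} gives
\[
q_{t+1}(x)\le\max\{q_t(x),b\}-\frac1t.
\]
Since $\sum1/t=\infty$, the sequence $q_t(x)$ falls below $b$ and stays there. This completes the induction. By \eqref{eq:lip} and bounded convergence (recall $Q_t\le L$), the first term of $\eta_t$ tends to $0$.

\medskip\noindent\emph{Second term.}
Let $z_t(x)=\alpha_tI_t(x)|e_t(x)|$ and $d_t=\B q_t-q_t$. By \eqref{eq:q}, with $\lambda=\alpha_tI_t(x)\in[0,1]$,
\[
d_{t+1}(x)=(1-\lambda)d_t(x)+\lambda\big(d_t(x)-e_t(x)\big)+\frac1t+(\B q_{t+1}-\B q_t)(x).
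\]
By \eqref{eq:lip}, $\|d_t-e_t\|_\infty\le2\varepsilon_t$. By \eqref{eq:lip} and \eqref{eq:q}, the last summand has absolute value at most $\sum_{x'\succ x}z_t(x')+1/t$. Hence
\[
|d_{t+1}(x)|\le|d_t(x)|-z_t(x)+\sum_{x'\succ x}z_t(x')+4\alpha_t\varepsilon_t+\frac2t.
\]
Sum over $t\le T$ and take expectations. Since $\sum_{t\le T}\alpha_t=O(T^{1/3})$ and $\EE\,\varepsilon_t\to0$,
\[
\sum_{t\le T}\EE\,z_t(x)\le\sum_{x'\succ x}\sum_{t\le T}\EE\,z_t(x')+o(T^{1/3}).
\]
By backward induction, the left side is $o(T^{1/3})$ for every $x$. As $\alpha_t\ge T^{-2/3}$ for $t\le T$, we conclude that $\sum_{t\le T}\EE[I_t(x)|e_t(x)|]=o(T)$.
\end{proof}

\section{Proof of Thm.~\ref{thm}}\label{app:thm}

\begin{proof}
A \emph{round} is a block of stages $t,\dots,t+N-1$, where $N$ divides $t$. Complete rounds cover all but $O(1)$ of the first $T$ stages. Call a round \emph{peaceful} if no retaliation is in force when it starts, and \emph{disturbed} if it contains a marked stage or the start of a retaliation. Let $w_t=\sum_i\R_i(\bpi)\le Nv$, where $\bpi$ is the profile chosen at its start. For a peaceful round,
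\begin{equation}\label{eq:round}
\Big|\,\EE\Big[\sum_{u=t}^{t+N-1}G_j^u\,\Big|\,\F_t\Big]-w_t\Big|\le2NM\;\PP(\text{disturbed}\mid\F_t).
\end{equation}
Indeed, couple the actual play with a play in which everyone follows the rotation of $\bpi$, using the same transitions until the actions first differ. By \eqref{eq:rot}, the second play gives $j$ the expected total $w_t$. The two plays coincide unless the round is disturbed.

\medskip\noindent\emph{Self-play.}
All rounds are peaceful, and the expected number of disturbed ones up to stage $T$ is $o(T)$. The first stage $t$ of a round has $\sigma^t=\mathrm{id}$. If it is unmarked, it is played greedily for $Q^c$, at expected cost $-w_t$. Lemmas~\ref{lem:value} and~\ref{lem:learn} give
\[
0\le\EE[Nv-w_t]\le\eta_t+2NM\;\PP(t\text{ is marked}).
\]
Summing \eqref{eq:round} over the rounds yields $\sum_{t\le T}\EE\,G_j^t=Tv+o(T)$.

\medskip\noindent\emph{Deviation.}
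Let $j$ use any algorithm. If $k$ retaliations start in the first $T$ stages, then $1+\dots+(k-1)\le T$ by (A2), so $k\le1+\sqrt{2T}$. The expected number of disturbed rounds is thus again $o(T)$. Split $\EE\sum_{t\le T}(G_j^t-v)$ into three parts.
\begin{itemize}
\item Peaceful rounds contribute at most $o(T)$, by \eqref{eq:round} and $w_t\le Nv$.
\item In the other rounds, consider the stages that start under retaliation. Being such a stage is an event of $\F_t$, and the team plays greedily for $Q^r_j$ throughout it. By Lemmas~\ref{lem:value} and~\ref{lem:learn}, these stages contribute at most $\sum_{t\le T}\eta_t=o(T)$.
\item Every remaining stage lies in a round in which a retaliation ends. There are $O(\sqrt T)$ such stages, and each contributes at most $2M$.
\end{itemize}
Hence $\sum_{t\le T}\EE\,G_j^t\le Tv+o(T)$, and $U_j(A_j,A^*_{-j})\le v=U_j(\boldsymbol A^*)$.
\end{proof}

\end{document}
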